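# An Exact Condition for Predictor-Based Consensus under Constant Disturbances to Be Stable for All Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yucelen and Egerstedt proposed a controller that brings single-integrator agents to a common constant point despite unknown constant disturbances. We determine when it is stable for every choice of the agents' learning rates. On a fixed, strongly connected, weighted graph, this holds if and only if the graph is reversible and one explicit matrix is copositive. The copositivity test reduces without loss to a second-order cone program. On connected simple graphs, the condition is a lower bound on the predictor gain. The bound vanishes only for regular graphs, so the original stability claim fails for some gains on every irregular graph. As the controller's regularization parameter $q$ tends to zero, the bound is asymptotic to $q\sigma^2/(4(1+\bar d))$, where $\bar d$ and $\sigma^2$ are the mean and variance of the degrees. A local modification restores stability for all gains on reversible graphs.

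## I. Introduction

Integral action is a standard way to reach consensus under constant disturbances (see [1]–[3] and their references). In the architecture of Yucelen and Egerstedt [1], each agent integrates a locally projected prediction error at its own learning rate. A regularizing term with a parameter $q>0$ is added so that the agents come to rest [1, Sec. V].

In this paper, we ask on which networks the agents may choose their learning rates with no coordination at all. According to [1, Sec. V], every connected undirected graph qualifies, for all positive values of the other gains. We show that this is false, already for three agents, and we give a necessary and sufficient condition. Our result covers every system

$$\ddot z+(L+M)\dot z+G(L+C)z=0, \tag{1}$$

where $L$ is the Laplacian of a strongly connected weighted directed graph and $M$, $C$, $G$ are positive diagonal matrices. The system is asymptotically stable for all $G$ exactly when some positive diagonal $\Pi$ makes $\Pi L$ symmetric and $\Pi(L+M)(L+C)^{-1}$ copositive.

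This is a problem of $D$-stability type. Explicit characterizations of such properties are known mainly in low dimension or for special matrix classes [4]. The survey [4, Sec. 1.6] considers second-order systems with diagonally scaled stiffness and gives a sufficient condition when the damping is a multiple of the identity. Results on decentralized integral control based on the steady-state gain, from [5] to the recent [6], concern low gains. Passivity [7] and decentralized frequency-domain certificates [8], [9] give sufficient conditions. Parameter-independent stability of networks with symmetric coefficients is studied in [10], and exact convex robustness tests are known for positive and positively dominated systems [11]. System (1) is nonsymmetric and loses stability through oscillations. We know of no earlier exact condition for it, and we prove that ours is strictly less restrictive than passivity.

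Several of our tools are borrowed. We use a discrete form of Kato's inequality [12], a weighted sum over the agents as in [8], and the passage to squared variables used for exact conic relaxations in [13]. The new step is to combine them with an obstacle problem. This shows that instability at any learning rates forces instability of a mode without sign changes at large learning rates.

Section II collects background material and Section III states the problem. Section IV proves the main result. Section V evaluates the condition on simple graphs, and Section VI modifies the controller. Examples and conclusions follow in Sections VII and VIII.

Throughout, inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, $z^*$ is the conjugate transpose, and $\jmath=\sqrt{-1}$. The entries of the diagonal matrices $M,C,G,K,\Pi$ are $m_i,c_i,g_i,k_i,\pi_i$. A real matrix $F$, not necessarily symmetric, is *copositive* if $f^{\rm T}Ff\ge0$ for all $f\ge0$.

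## II. Preliminaries

### A. Graphs

A graph on $n\ge2$ nodes is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Its degrees are $d_i=\sum_ja_{ij}$, its degree matrix is $D=\operatorname{diag}(d_i)$, and its Laplacian is $L=D-[a_{ij}]$. All graphs are fixed in time and strongly connected.

A graph is *reversible* if $\Pi L$ is symmetric for some positive diagonal $\Pi$. Then $\Pi$ is unique up to scale and $\Pi L$ is nonnegative-definite. A graph is *simple* if $a_{ij}=a_{ji}\in\{0,1\}$. In that case we take $\Pi=I$ and write $\lambda_2$ for the smallest positive eigenvalue of $L$.

### B. M-Matrices

We use the following standard facts [14]. For positive diagonal $C$, the matrix $L+C$ is an irreducible nonsingular M-matrix. Its eigenvalues have positive real parts and its inverse is entrywise positive. Its Schur complements are nonsingular M-matrices, so they have positive diagonal and nonpositive off-diagonal entries. Finally, an eigenvalue of a positive matrix that has a positive eigenvector is algebraically simple.

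## III. Problem Formulation

### A. The Controller

The agents obey $\dot x=u+w$, where $w\in\mathbb R^n$ is unknown and constant. The controller of [1, Sec. V] is

$$u=-Lx-\hat w,\qquad \dot{\hat x}=-L\hat x+M(x-\hat x),\qquad \dot{\hat w}=K(Q+qI)(x-\hat x). \tag{2}$$

Here $M=mI$ with $m>0$ is the predictor gain, $q>0$, and $K$ is the positive diagonal matrix of learning rates. The local projection is $Q=SL$ with $S=(I+D)^{-1}$. We have

$$K(Q+qI)=G(L+C),\qquad G=KS,\quad C=q(I+D).$$

As $K$ ranges over the positive diagonal matrices, so does $G$.

Until Section V, we use the update law $\dot{\hat w}=G(L+C)(x-\hat x)$ with arbitrary positive diagonal $M$ and $C$. Put

$$A=L+M,\qquad B=L+C,\qquad b_i=m_i-c_i .$$

The errors $\tilde x=x-\hat x$ and $\tilde w=\hat w-w$ satisfy

$$\dot{\tilde x}=-A\tilde x-\tilde w,\qquad \dot{\tilde w}=GB\tilde x. \tag{3}$$

Thus $\tilde x$ solves (1), and the eigenvalues of (3) are the roots of $\det Z(s)$, where

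$$Z(s)=s^2I+sA+GB .$$

We call (3) *stable for all learning rates* if it is asymptotically stable for every positive diagonal $G$.

### B. Discussion

On a simple graph, $A$ is positive-definite and $GB$ has positive eigenvalues. In [1], stability is deduced from these two facts through an inertia theorem for quadratic matrix polynomials. That theorem requires a Hermitian constant coefficient [15], and $GB$ is generally not symmetric. For $q=0$ this is harmless, because $LZ(s)$ has symmetric coefficients. For $q>0$, however, $A$ and $B$ commute only on regular graphs.

At large learning rates, (1) is a lightly damped oscillator whose mode shapes are set by $G$. We will see that a suitable $G$ can give its lowest mode negative damping. On a reversible graph, excluding this possibility excludes every other instability as well.

## IV. Stability Analysis

For a reversible graph, define

$$\kappa(f)=\frac{f^{\rm T}\Pi AB^{-1}f}{f^{\rm T}\Pi B^{-1}f},\qquad \kappa_\star=\min_{f\ge0,\ f\ne0}\kappa(f).$$

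The denominator is positive, so $\kappa_\star\ge0$ means that $\Pi AB^{-1}$ is copositive.

Call a pair $(r,f)$ *admissible* if $r\ge0$, $f\ge0$, and $f\ge Br$. Let

$$J(r,f)=\sum_i\pi_if_i(f_i+b_ir_i).$$

Since $A=B+\operatorname{diag}(b_i)$, we have $J(B^{-1}f,f)=f^{\rm T}\Pi AB^{-1}f$.

### A. Supporting Lemmas

Nonreal eigenvalues are a known source of instability in second-order consensus [16]. The first lemma shows that, without reversibility, some learning rates produce them. In the terminology of Barkovsky and Ogorodnikova (see [4]), it concerns the $D$-positivity of $B$.

**Lemma 4.1.** *If $GB$ has real spectrum for every positive diagonal $G$, then the graph is reversible.*

**Proof.** Let $R=B^{-1}>0$. Then $RU$ has real spectrum for every positive diagonal $U$, and by continuity for every nonnegative diagonal $U$.

Fix three distinct indices, temporarily called $1,2,3$, and let $B_0$ be the inverse of the corresponding principal submatrix of $R$. It is a Schur complement of $B$, so it has diagonal entries $\beta_i>0$ and off-diagonal entries $-\alpha_{ij}\le0$. Taking $U$ supported on these indices shows that $\chi(\lambda)=\det(\lambda U_0-B_0)$ has only real roots for every positive diagonal $3\times3$ matrix $U_0$. Real-rooted polynomials satisfy Laguerre's inequality

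$$\chi'(1)^2\ge\chi(1)\chi''(1). \tag{4}$$

Put $p_{ij}=\alpha_{ij}\alpha_{ji}$, and label the indices so that $p_{13}$ is the smallest of the three. Put $\gamma=\alpha_{12}\alpha_{23}\alpha_{31}$ and $\gamma'=\alpha_{21}\alpha_{32}\alpha_{13}$, so that $\gamma\gamma'=p_{12}p_{23}p_{13}$. For $\tau>0$, choose

$$U_0=\operatorname{diag}(\beta_1+p_{12}/\tau,\ \beta_2+\tau,\ \beta_3+p_{23}/\tau).$$

Expanding the determinant gives

$$\chi(1)=\gamma+\gamma'-\frac{p_{12}p_{23}}{\tau}-p_{13}\tau,\qquad \chi'(1)=(\beta_2+\tau)\Big(\frac{p_{12}p_{23}}{\tau^2}-p_{13}\Big),\qquad \chi''(1)\ge2\beta_1\beta_3\tau .$$

If $p_{13}>0$, take $\tau^2=p_{12}p_{23}/p_{13}$. Then $\chi'(1)=0$ and $\chi(1)=(\sqrt\gamma-\sqrt{\gamma'})^2$, so (4) gives $\gamma=\gamma'$. If $p_{13}=0$, let $\tau\to\infty$. Then $\chi'(1)\to0$, $\chi(1)\to\gamma+\gamma'$, and $\chi''(1)\to\infty$, so (4) gives $\gamma=\gamma'=0$.

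In both cases, the cofactor formula for $B_0^{-1}$ yields

$$R_{12}R_{23}R_{31}-R_{21}R_{32}R_{13}=\frac{\gamma-\gamma'}{(\det B_0)^2}=0 .$$

Returning to the original labels, we have $R_{1i}R_{ij}R_{j1}=R_{1j}R_{ji}R_{i1}$ for all $i,j$, the case of repeated indices being trivial. With $\pi_i=R_{1i}/R_{i1}$, the matrix $\Pi R$ is symmetric. Hence so are $\Pi B$ and $\Pi L$. □

In the next three lemmas, the graph is reversible.

**Lemma 4.2.** *Let $f>0$, $\xi=B^{-1}f$, and $G_0=\operatorname{diag}(\xi_i/f_i)$. For $G=\varepsilon^{-2}G_0$ and $\varepsilon\downarrow0$, system (3) has an eigenvalue*

$$s=\frac{\jmath}{\varepsilon}-\frac{\kappa(f)}2+O(\varepsilon).$$

**Proof.** We have $G_0B\xi=\xi>0$ and $(G_0B)^{-1}>0$, so $1$ is a simple eigenvalue of $G_0B$. Its left eigenvector is $\Pi f$, because $f^{\rm T}\Pi G_0B=\xi^{\rm T}\Pi B=f^{\rm T}\Pi$. For small complex $\eta$, the matrix $G_0B+\eta A$ therefore has an analytic eigenvalue $\mu(\eta)=1+\kappa(f)\eta+O(\eta^2)$. Now

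$$\varepsilon^2Z(\nu/\varepsilon)=\nu^2I+\varepsilon\nu A+G_0B \tag{5}$$

is singular when $\nu^2+\mu(\varepsilon\nu)=0$. By the implicit function theorem, this equation has a solution $\nu=\jmath-\kappa(f)\varepsilon/2+O(\varepsilon^2)$. □

**Lemma 4.3.** *If (3) has an eigenvalue on the imaginary axis for some $G$, then $J(r,f)<0$ for some admissible pair.*

**Proof.** Since $GB$ is nonsingular, we may assume $Z(\jmath\omega)z=0$ with $\omega>0$ and $z\ne0$. Row $i$ reads $(\jmath\omega+g_i)(Bz)_i=-\jmath\omega(\jmath\omega+b_i)z_i$. Thus

$$(Bz)_i=(\rho_i-\jmath\psi_i)z_i,\qquad \rho_i=\frac{\omega^2(g_i-b_i)}{g_i^2+\omega^2},\qquad \psi_i=\frac{\omega(\omega^2+b_ig_i)}{g_i^2+\omega^2}.$$

Direct computation gives $\rho_i+b_i=g_i\psi_i/\omega$ and $\omega-\psi_i=g_i\rho_i/\omega$. We can therefore eliminate the learning rate:

$$\rho_i(\rho_i+b_i)=\omega\psi_i-\psi_i^2 . \tag{6}$$

With $\rho_i^+=\max(\rho_i,0)$, we claim that

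$$\rho_i^+(\rho_i^++b_i)\le\omega\psi_i,\quad\text{with equality only if }\psi_i=0. \tag{7}$$

If $\rho_i\ge0$, this follows from (6). If $\rho_i<0$, then $b_i>g_i>0$, so $\psi_i>0$ while the left side is zero.

Set $r_i=|z_i|$ and $f_i=\rho_i^+r_i$. The off-diagonal entries of $B$ are nonpositive, which gives Kato's inequality

$$\rho_ir_i^2=\operatorname{Re}\big(\bar z_i(Bz)_i\big)\ge r_i(Br)_i .$$

Hence $f_i\ge(Br)_i$ when $r_i>0$. When $r_i=0$, we have $(Br)_i\le0=f_i$. So $(r,f)$ is admissible.

Since $z^*\Pi Bz$ is real, $\sum_i\pi_i\psi_ir_i^2=0$. Multiplying (7) by $\pi_ir_i^2$ and summing gives $J(r,f)\le0$. Equality would force $\psi_i=0$, and hence $\rho_i+b_i=0$, whenever $z_i\ne0$. Then $Az=0$, which is impossible. □

The next lemma replaces the inequality $f\ge Br$ by an equality without increasing $J$.

**Lemma 4.4.** *Let the $b_i$ in the definition of $J$ be arbitrary real numbers. For every admissible $(r,f)$, there is an $f'\ge0$ with $J(B^{-1}f',f')\le J(r,f)$.*

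**Proof.** Put $h_i=f_i$ if $b_i<0$, and $h_i=0$ otherwise. Since $\Pi B$ is positive-definite, the obstacle problem

$$\min_{\xi\ge r}\ \tfrac12\xi^{\rm T}\Pi B\xi-h^{\rm T}\Pi\xi$$

has a solution $\xi$. Let $f'=B\xi$. The optimality conditions say that $f'\ge h$, with $f'_i=h_i$ whenever $\xi_i>r_i$. If instead $\xi_i=r_i$, then $\xi\ge r$ and the signs of $B$ give $f'_i\le(Br)_i\le f_i$. Thus $h\le f'\le f$.

We compare $J(\xi,f')$ and $J(r,f)$ term by term. If $b_i<0$, then $f'_i=f_i$ and $\xi_i\ge r_i$, so the term does not increase. If $b_i\ge0$, then either $f'_i=0$, or $\xi_i=r_i$ and $0\le f'_i\le f_i$. Again the term does not increase. □

### B. Main Result

**Theorem 4.1.** *Let the graph be strongly connected and let $M$ and $C$ be positive diagonal. Then (3) is stable for all learning rates if and only if the graph is reversible and*

$$\Pi(L+M)(L+C)^{-1}\ \text{is copositive}. \tag{8}$$

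*If these conditions hold, then for all learning rates, disturbances, and initial conditions, $\hat w(t)\to w$ and $x(t)$ converges to a constant multiple of $\mathbf 1$. Otherwise, there are learning rates for which (3) has an eigenvalue with positive real part and $x(t)$ is unbounded for almost all $(x(0),\hat x(0),\hat w(0),w)$.*

**Proof.** Suppose that the graph is not reversible. By Lemma 4.1, some $G_0B$ has a nonreal eigenvalue, so $\det(\nu^2I+G_0B)$ has a root with positive real part. By (5) and continuity of roots, so does $\det Z$ for $G=\varepsilon^{-2}G_0$ and small $\varepsilon$.

Suppose next that the graph is reversible and (8) fails. By continuity, $\kappa(f)<0$ for some $f>0$. Lemma 4.2 then gives an eigenvalue with positive real part.

Now suppose that both conditions hold. By Lemma 4.4, $J\ge0$ on all admissible pairs. By Lemma 4.3, no $G$ gives an eigenvalue on the imaginary axis. The positive diagonal matrices form a connected set, so the number of eigenvalues in the open right half-plane does not depend on $G$. For $G=I$, the equation $Z(s)z=0$ with $z\neq0$ implies

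$$(z^*\Pi z)s^2+(z^*\Pi Az)s+z^*\Pi Bz=0 .$$

All three coefficients are positive, so $\operatorname{Re}s<0$. This proves the equivalence.

Finally, $\dot x=-Lx-\tilde w$. In the stable case, $\tilde w$ decays exponentially, and $e^{-Lt}$ converges to a matrix with range $\operatorname{span}(\mathbf 1)$. Variation of constants gives the convergence of $x$.

In the unstable case, take $Z(s)z=0$ with $\operatorname{Re}s>0$ and $z\neq 0$. Then

$$\tilde x=ze^{st},\qquad \tilde w=-(sI+A)ze^{st},\qquad x=(sI+L)^{-1}(sI+A)ze^{st}$$

is a complex solution with $x$ unbounded. Taking real and imaginary parts shows that the data for which $x$ is bounded form a proper subspace. □

### C. A Convex Test

Copositivity is hard to verify for general matrices. For (8), it reduces to a convex program whose size is linear in the numbers of nodes and edges.

**Proposition 4.1.** *On a reversible graph, $\kappa_\star$ is the minimum of $\sum_i\pi_i(y_i+b_it_i)$ over $p,y,t\ge0$ and real $\zeta_{ij}$, one for each $a_{ij}>0$, subject to*

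$$t_i^2\le p_iy_i,\qquad \zeta_{ij}^2\le p_ip_j,\qquad t_i\ge(d_i+c_i)p_i-\sum_ja_{ij}\zeta_{ij},\qquad \sum_i\pi_it_i=1 .$$

*This is a second-order cone program.*

**Proof.** The quadratic constraints are rotated second-order cones. Given a nonzero $f\ge0$, put $r=B^{-1}f$ and scale so that $f^{\rm T}\Pi r=1$. Then $p_i=r_i^2$, $y_i=f_i^2$, $t_i=r_if_i$, $\zeta_{ij}=r_ir_j$ is feasible, with cost $\kappa(f)$.

Conversely, take a feasible point. Put $r_i=\sqrt{p_i}$ and $f_i=t_i/r_i$. If $r_i=0$, then $t_i=0$ and we put $f_i=0$. The pair $(r,f)$ is admissible, $f^{\rm T}\Pi r=1$, and the cost is at least $J(r,f)$. Lemma 4.4, applied with $b_i-\kappa_\star$ in place of $b_i$, gives an $f'\ge0$ with

$$J(r,f)-\kappa_\star\ \ge\ f'^{\rm T}\Pi(A-\kappa_\star I)B^{-1}f'\ \ge\ 0 .\qquad\square$$

## V. The Critical Predictor Gain

We return to the setting of [1]: the graph is simple and connected, $M=mI$, and $C=q(I+D)$. Define

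$$N(\xi)=-(B\xi)^{\rm T}L\xi,\qquad E(\xi)=\xi^{\rm T}B\xi,\qquad m_\star=\max_{B\xi\ge0,\ \xi\ne0}\frac{N(\xi)}{E(\xi)} . \tag{9}$$

Then $\kappa_\star=m-m_\star$. By Theorem 4.1, **the controller (2) is stable for all learning rates if and only if $m\ge m_\star$.** The choice $\xi=\mathbf 1$ shows that $m_\star\ge0$.

### A. Dependence on the Degrees

Let $\delta$, $\Delta$, and $\bar d$ be the minimum, maximum, and mean degree, and let $\sigma^2=\frac1n\sum_i(d_i-\bar d)^2$.

**Theorem 5.1.** *The following hold for every connected simple graph and every $q>0$.*

*(i) $m_\star=0$ if and only if the graph is regular.*

*(ii) If $\theta=q(\Delta+1)/\lambda_2<1$, then*

$$(1-\theta)^2\,\frac{q\sigma^2}{4(1+\bar d)}\ \le\ m_\star\ \le\ (1-\theta)^{-2}\,\frac{q\sigma^2}{4(1+\bar d)} .$$

*(iii) We have*

$$\frac{m_\star}{q}\le\frac14\big(\sqrt{\Delta+1}-\sqrt{\delta+1}\big)^2 .$$

*If $(\delta+1)(\Delta+1)>9$, the right side is the supremum of $m_\star/q$ over all $q>0$ and all connected simple graphs with these extreme degrees.*

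**Proof.** Write $c=C\mathbf 1=B\mathbf 1$, let $\bar c$ be its mean, and put $\tilde c=c-\bar c\mathbf 1$.

(i) If $C$ is a multiple of $I$, then $BL$ is nonnegative-definite, so $N\le0$. Otherwise, take $\xi=\mathbf 1-\tau c$ with $\tau>0$ small. Then $B\xi>0$ and $N(\xi)=\tau c^{\rm T}Lc+O(\tau^2)>0$.

(ii) We use the relations

$$\frac{\|\tilde c\|^2}{4n\bar c}=\frac{q\sigma^2}{4(1+\bar d)},\qquad \frac{\|\tilde c\|^2}{\lambda_2}\le\frac{\|c\|^2}{\lambda_2}\le\theta n\bar c .$$

Every $\xi$ allowed in (9) is positive. After scaling, $\xi=\mathbf 1+\eta$ with $\eta\perp\mathbf 1$. With $v=L\eta$, we have $\|C\eta\|\le\theta\|v\|$. Therefore

$$N(\xi)=-\|v\|^2-\tilde c^{\rm T}v-\eta^{\rm T}Cv\le\|\tilde c\|\|v\|-(1-\theta)\|v\|^2\le\frac{\|\tilde c\|^2}{4(1-\theta)},$$

$$E(\xi)=n\bar c+2\tilde c^{\rm T}\eta+\eta^{\rm T}B\eta\ge n\bar c-\frac{\|\tilde c\|^2}{\lambda_2}\ge(1-\theta)n\bar c .$$

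This gives the upper bound.

For the lower bound, let instead $\eta=B^{-1}\tilde c$ and $\xi=\mathbf 1-\eta/2$. Then $B\xi=(c+\bar c\mathbf 1)/2>0$ and $c^{\rm T}\eta=\mathbf 1^{\rm T}\tilde c=0$. It follows that

$$N(\xi)=\tfrac14\tilde c^{\rm T}(\tilde c-C\eta),\qquad E(\xi)=n\bar c+\tfrac14\tilde c^{\rm T}\eta .$$

Let $\eta_\perp$ be the component of $\eta$ orthogonal to $\mathbf 1$. From $\lambda_2\|\eta_\perp\|^2\le\eta^{\rm T}B\eta=\tilde c^{\rm T}\eta_\perp$, we get $\|\eta_\perp\|\le\|\tilde c\|/\lambda_2$. Since $c^{\rm T}\eta=0$, we also have $\eta^{\rm T}C\eta\le\eta_\perp^{\rm T}C\eta_\perp$. Hence

$$\|C\eta\|^2\le c_{\max}\,\eta^{\rm T}C\eta\le c_{\max}^2\|\eta_\perp\|^2\le\theta^2\|\tilde c\|^2 .$$

Thus $N(\xi)\ge(1-\theta)\|\tilde c\|^2/4$ and $E(\xi)\le(1+\theta/4)n\bar c\le n\bar c/(1-\theta)$, as required.

(iii) Suppose that $2\sqrt m\ge\sqrt{c_{\max}}-\sqrt{c_{\min}}$, and put $\tau=(\sqrt{c_{\min}}+\sqrt m)^2$. Then $|c_i+m-\tau|\le2\sqrt{mc_i}$ for every $i$. With $v=L\xi$,

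$$mE(\xi)-N(\xi)=\tau\,\xi^{\rm T}L\xi+\sum_i\big[v_i^2+(c_i+m-\tau)v_i\xi_i+mc_i\xi_i^2\big]\ge0 .$$

This proves the bound.

For sharpness, we may assume $\delta<\Delta$. Take sequences of length $n\to\infty$ with an even number of entries $\delta$ and an even number of entries $\Delta$. Let the fraction of entries $\Delta$ tend to $\sqrt{\delta+1}/(\sqrt{\delta+1}+\sqrt{\Delta+1})$. Then

$$1+\bar d\to\sqrt{(\delta+1)(\Delta+1)}>3,\qquad \frac{\sigma^2}{1+\bar d}\to\big(\sqrt{\Delta+1}-\sqrt{\delta+1}\big)^2 .$$

By the Erdős–Gallai theorem, every sufficiently long sequence of bounded positive integers with even sum is the degree sequence of a simple graph. If the sum is at least $2(n-1)$, the graph can be chosen connected [17, Ch. 6]. Apply (ii) to each of these graphs with $q\to0$. □

### B. Sensitivity to Unequal Learning Rates

The simulations in [1] use a regular graph and equal learning rates. Either choice alone guarantees stability. The second guarantee, however, has no margin that is uniform over graphs and rates.

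**Proposition 5.1.** *Let $m,q>0$.*

*(i) If $K=kI$, then (3) is asymptotically stable on every connected simple graph.*

*(ii) For the star with $\Delta\ge2$ leaves, $m_\star$ is the positive solution of*

$$m_\star(m_\star+\Delta+1)=\frac{q\Delta(\Delta-1)^2}{4\,[\,3\Delta+1+2q(\Delta+1)\,]} . \tag{10}$$

*(iii) For every $\ell>1$, there are a star and a $k>0$ such that (3) is unstable when all leaves have rate $k$ and the hub has a suitable rate in $(k,\ell k)$.*

**Proof.** (i) Here $Z(s)=\phi(s)I+(sI+G)L$, with $\phi(s)=s^2+ms+kq$. Suppose that $Z(s)z=0$, where $z\ne0$, $\operatorname{Re}s\ge0$, and, without loss of generality, $\operatorname{Im}s\ge0$. Then

$$\phi(s)\sum_i\frac{|z_i|^2}{s+g_i}=-z^*Lz\le0 .$$

Both factors on the left are nonzero, with arguments in $[0,\pi)$ and $(-\pi/2,0]$, respectively. Their product cannot be a nonpositive real number.

(ii) On vectors that vanish at the hub and sum to zero, $L=I$ and $B=(1+2q)I$. Averaging $\xi$ over the leaves therefore does not increase $mE-N$, and it preserves $B\xi\ge0$. So we may take $\xi=1$ on the leaves and $\xi=1-h$ at the hub. With $\gamma=q(\Delta+1)/\Delta$,

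$$\frac N\Delta=q(\Delta-1)h-(1+q)(\Delta+1)h^2,\qquad \frac E\Delta=h^2+\gamma(1-h)^2+2q . \tag{11}$$

For $f=B\xi$, we have $N=\Delta h(f_{\rm hub}-f_{\rm leaf})$ and $f_{\rm leaf}=2q+h$. If $N>0$, then $h>0$ by (11), and hence $f>0$.

Thus $m\ge m_\star$ exactly when the quadratic $mE-N$ is nonnegative for all real $h$. Its discriminant is nonpositive exactly when

$$q^2(\Delta-1)^2\le4m(m+\Delta+1)(\gamma+2q+2q\gamma),$$

which gives (10).

(iii) Fix $0<h<q/(1+q)$ and let $\Delta\to\infty$. By (11), $N/E\to\infty$, so eventually $f>0$ and $\kappa(f)<0$. By Lemma 4.2, the rates $k_i=\varepsilon^{-2}(1+d_i)\xi_i/f_i$ are destabilizing for small $\varepsilon$. Their ratio does not depend on $\varepsilon$, and

$$\frac{k_{\rm hub}}{k_{\rm leaf}}\to\frac{q+h/2}{q-h/(1-h)}\qquad(\Delta\to\infty).$$

This limit lies in $(1,\ell)$ for small $h$. □

### C. Comparison with Passivity

System (3) is the negative feedback interconnection of $G/s$ and $P(s)=B(sI+A)^{-1}$. For $v=(\jmath\omega I+A)z$,

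$$\operatorname{Re}\,v^*P(\jmath\omega)v=\tfrac12z^*(AB+BA)z .$$

Hence $P$ is passive exactly when $m\ge m_{\rm p}$, where $m_{\rm p}$ is the maximum of $N/E$ over all $\xi\ne0$. Clearly $m_\star\le m_{\rm p}$.

**Proposition 5.2.** *For $q=1$, there are trees with $m_\star<m_{\rm p}$.*

**Proof.** Take a star with hub degree $\Delta$ and lengthen one arm to the path hub–3–2–1. Then $(c_1,c_2,c_3)=(2,3,3)$. The vector equal to $3/4$ at the hub and $1$ elsewhere has $N=\Delta^2/8+O(\Delta)$ and $E=O(\Delta)$. So $m_{\rm p}>49$ for large $\Delta$.

Suppose that $m_\star=m_{\rm p}$, and give $m$ this value. A maximizer in (9) satisfies $f=B\xi\ge0$, $\xi>0$, and $(AB+BA)\xi=0$. The last equation is $2Af=(LC-CL)\xi$, whose first two rows are

$$f_2=(1+m)f_1+\xi_2/2,\qquad f_3+\xi_1/2=(2+m)f_2-f_1 .$$

They imply $f_3+\xi_1/2\ge(1+m)\xi_2/2$. On the other hand, $f_3\le5\xi_3$, and $f_2\ge0$ gives $\xi_1+\xi_3\le5\xi_2$. Hence $f_3+\xi_1/2\le25\xi_2$. It follows that $m\le49$, a contradiction. □

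## VI. A Modified Controller

On simple graphs, the instability arises because (2) normalizes the Laplacian by the degrees but leaves the term $qI$ unnormalized. Consider instead

$$\dot{\hat w}=K(Q+qS)(x-\hat x), \tag{12}$$

which requires no additional information.

**Proposition 6.1.** *On every strongly connected reversible graph, the controller with update law (12) and $M=mI$ is stable for all learning rates and all $m,q>0$. The original update law is also stable for all learning rates on such a graph if each agent uses a predictor gain $m_i\ge q(1+d_i)$.*

**Proof.** For (12), we have $C=qI$. With $f=B\xi$,

$$f^{\rm T}\Pi A\xi=(L\xi)^{\rm T}\Pi L\xi+(m+q)\,\xi^{\rm T}\Pi L\xi+mq\,\xi^{\rm T}\Pi\xi\ge0 .$$

In the second case, all $b_i\ge0$, so $AB^{-1}=I+\operatorname{diag}(b_i)B^{-1}$ is entrywise nonnegative. Theorem 4.1 applies in both cases. □

**Remark 6.1.** The proof of Theorem 5.1(i) works for any positive diagonal $C$. On a connected simple graph, the multiples of $S$ are therefore the only positive diagonal replacements for $qI$ that give stability for all $m$ and $K$.

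## VII. Illustrative Examples

*Example 1: Three Agents.* Consider the path on three nodes with $q=1$. By (10), $m_\star(m_\star+3)=1/26$, so $m_\star\approx0.01277$. Take $m=0.01$.

The rates $K=\operatorname{diag}(80,80,80)$ give a stable system by Proposition 5.1(i). For $K=\operatorname{diag}(80,90,80)$, the modes that agree at the two ends have the characteristic polynomial

$$(s^2+2.01s+150)(s^2+1.01s+120)-2(s+30)(s+40).$$

This equals $s^4+a_3s^3+a_2s^2+a_1s+a_0$ with $(a_3,a_2,a_1,a_0)=(3.02,\ 270.0301,\ 252.7,\ 15600)$. Its Hurwitz determinant is

$$a_3a_2a_1-a_1^2-a_3^2a_0\approx-60.98<0 .$$

Two eigenvalues therefore lie in the open right half-plane. △

*Example 2: The Gains of [1].* Let $m=5$ and $q=0.025$. By Theorem 5.1(iii), all learning rates give stability on every connected simple graph with $\Delta\le881$. For the star with 2500 leaves, the right side of (10) exceeds $12795$, whereas $m(m+\Delta+1)=12530$. Some learning rates destabilize this network under (2), and none do under (12). △

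## VIII. Conclusions

We have characterized the fixed, strongly connected networks on which the constant-point controller of [1] is stable for all learning rates. The conditions are reversibility and a copositivity property that has an exact convex formulation. On simple graphs, they amount to a critical predictor gain, which for small $q$ is determined by the mean and variance of the degrees. Normalizing the regularizing term removes this restriction. When the condition fails, we have not determined the full set of stabilizing learning rates.
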